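\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{leftmargin=2.6em,itemsep=2pt,topsep=4pt}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\D}{D^+}
\DeclareMathOperator{\dist}{dist}

\title{\vspace{-1.2em}\textbf{Exact Small-Gain Conditions for Time-Delay Systems with Pointwise Dissipation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
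\maketitle

\begin{abstract}
We determine when Lyapunov--Krasovskii functionals with pointwise dissipation rates guarantee the stability of an interconnection. The network is strongly connected, the gains are additive, rates and gains are of class $\Kinf$ and mildly regular, and the prescribed lower and upper bounds of each functional differ away from zero. For a loop of two systems, boundedness is guaranteed if and only if the nonstrict small-gain inequality holds after the gain of each pointwise dissipative system is replaced by its \emph{concave envelope}. Global asymptotic stability is guaranteed if and only if the classical strict inequality holds as well. For any number of pointwise dissipative systems, boundedness is guaranteed if and only if a sum of the supply rates with \emph{constant} positive weights is nonpositive. In particular, the classical small-gain test on the dissipation inequalities is invalid, even when all subsystems are input-to-state stable. Necessity rests on a realization theorem, which also disproves the conjecture that quadratic pointwise dissipation implies global exponential stability.
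\end{abstract}

\section{Introduction and the problem}
The Lyapunov small-gain theorem~\cite{JMW,DRW} establishes the stability of an interconnection from the bounds, dissipation rates and gains of Lyapunov functions for its parts. Its extension to retarded systems~\cite{IPJ} uses a Lyapunov--Krasovskii functional (LKF) whose dissipation rate controls the functional itself. In applications one often obtains only a \emph{pointwise} rate, which involves the current value of the solution.

Pointwise dissipation gives integral input-to-state stability~\cite{CGP}, and it was conjectured to give input-to-state stability (ISS)~\cite{CPMC},~\cite[Conjecture~4]{survey}. This is true under growth restrictions~\cite{CPMC,CKPW}, or when the same LKF satisfies a further inequality certifying uniform global stability~\cite{MWCB}. De Iuliis and Pepe~\cite{DP} gave a planar counterexample, and a uniformly globally stable one is reported in~\cite[Remark~2.19]{MWCB}.

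These examples leave open what pointwise dissipation inequalities do imply for an interconnection, which is a main use of ISS. The closest result known to us is the sufficient condition for cascades of G\"oksu and Chaillet~\cite{GC}. Here we give necessary and sufficient conditions for strongly connected networks, in which some of the nodes may dissipate in the stronger, LKF-wise, sense. For a loop, our condition for asymptotic stability remains necessary when all subsystems are ISS. Knowing ISS by other means therefore does not restore the classical test.

We take from~\cite{DP} the idea of sustaining a large LKF by thin spikes, together with the form of the max functional~\eqref{eq:Q} and the method for estimating its derivative. Weighted sums of storage functions and the required supply are classical~\cite{Willems,MH}, as is the nonlinear scaling of a Lyapunov function~\cite{ST}. Necessity of small-gain conditions over a class of delay-free systems with given supply rates was studied in~\cite{IJ}. Our separation argument follows the lossless S-procedure~\cite{MT}, which is used for converse input-output theorems in~\cite{KS}.

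\paragraph{Notation.}
Fix any $\Delta>0$. Let $\X^n=C([-\Delta,0];\R^n)$, with the maximum norm $\norm\cdot$, and let $x_t(\theta)=x(t+\theta)$. We write $a_+=\max\{a,0\}$, and inequalities between vectors are componentwise. The classes $\Kinf$ and $\KL$ are the usual ones. In a system $\dot x(t)=f(x_t,u(t))$, the map $f$ is always Lipschitz on bounded sets, with $f(0,0)=0$. Solutions are then unique, depend continuously on the initial state, and continue while bounded~\cite[Theorem~2]{survey}. Every LKF is Lipschitz on bounded sets. Its Driver derivative is
\[
\D V(\phi,y)=\limsup_{h\downarrow0}\frac{V(\phi_{h,y})-V(\phi)}h,\qquad
\phi_{h,y}(\theta)=\begin{cases}\phi(\theta+h),&\theta<-h,\\ \phi(0)+(\theta+h)y,&\theta\ge-h.\end{cases}
\]
A system is ISS if $|x(t)|\le\beta(\norm{x_0},t)+\mu(\norm u_\infty)$ for some $\beta\in\KL$ and $\mu\in\Kinf$. An input-free system is globally asymptotically stable (GAS) if $|x(t)|\le\beta(\norm{x_0},t)$. It is globally exponentially stable (GES) if one can take $\beta(a,t)=ka\exp(-\lambda t)$ with $k,\lambda>0$.

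We consider networks
\begin{equation}
\dot x_i(t)=f_i\big(x_{i,t},(x_j(t))_{j\ne i}\big),\qquad x_i(t)\in\R^{n_i},\quad i=1,\dots,N.
\label{eq:net}
\end{equation}
The nodes are partitioned into a set $P$ (pointwise) and a possibly empty set $L$ (LKF-wise). The \emph{data} are this partition and functions $w_i,\overline w_i,\alpha_i\in\Kinf$ and $\gamma_{ij}\in\Kinf\cup\{0\}$, with $\gamma_{ii}=0$. A network~\eqref{eq:net}, of any dimensions, is \emph{admissible} if there are LKFs $V_i$ such that, for all $\phi$ and $v$,
\begin{gather}
w_i(|\phi(0)|)\le V_i(\phi)\le\overline w_i(\norm\phi),\label{eq:bounds}\\
\D V_i(\phi,f_i(\phi,v))\le\sum_{j\ne i}\gamma_{ij}(|v_j|)-
\begin{cases}\alpha_i(|\phi(0)|),&i\in P,\\ \alpha_i\big(w_i^{-1}(V_i(\phi))\big),&i\in L.\end{cases}
\label{eq:diss}
\end{gather}
The two cases coincide when $V_i(\phi)=w_i(|\phi(0)|)$.

\begin{problem}
For which data do all admissible networks have bounded solutions? For which data are they all GAS?
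\end{problem}

\section{Exact criteria and the realization theorem}
We make the following assumptions.
\begin{enumerate}[label=(H\arabic*)]
\item On $[0,\infty)$, $w_i$ is $C^1$ and $\alpha_i$ is locally Lipschitz. On $(0,\infty)$, $w_i'$ is positive, and $w_i'$ and $\gamma_{ij}$ are locally Lipschitz. Moreover, $\alpha_i(r)=O(rw_i'(r))$ as $r\downarrow0$.
\item $w_i(r)<\overline w_i(r)$ for all $r>0$.
\item $N\ge2$, $P\ne\emptyset$, and the graph with an edge $j\to i$ whenever $\gamma_{ij}\ne0$ is strongly connected.
\end{enumerate}
The last part of (H1) lets a Lipschitz vector field dissipate $w_i(|x|)$ at the rate $\alpha_i$. The gap in (H2) may be arbitrarily small.

For $r\in\R_{\ge0}^N$, define the supply rates
\[
s_i(r)=-\alpha_i(r_i)+\sum_j\gamma_{ij}(r_j),
\]
and write $r_P,r_L$ for the two blocks of $r$. A \emph{test signal} is a piecewise continuous $r:[0,T]\to\R^N_{\ge0}$, with finite one-sided limits, such that
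\begin{equation}
w_i(r_i(t))-w_i(r_i(\tau))\le\int_\tau^ts_i(r)\qquad(i\in L,\ 0\le\tau\le t\le T).
\label{eq:test}
\end{equation}
It \emph{starts at rest} if $r_L(0)=0$. Its \emph{yield} is the vector $Y(r)=\big(\int_0^Ts_i(r)\big)_{i\in P}$. The following condition involves neither $\Delta$ nor the upper bounds $\overline w_i$:
\begin{equation}
\boxed{\text{for some }c\in(0,\infty)^P,\quad c\cdot Y(r)\le0\ \text{ for every test signal starting at rest.}}
\tag{W}\label{eq:W}
\end{equation}

\begin{theorem}[General networks]\label{thm:net}
Under \textup{(H1)--(H3)}, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every solution of every admissible network is bounded.
\item There is $\omega\in\Kinf$ such that all these solutions satisfy $|x(t)|\le\omega(\norm{x_0})$ for $t\ge0$.
\item Condition~\eqref{eq:W} holds.
\end{enumerate}
If~\eqref{eq:W} fails, one admissible network has an unbounded solution, and another, whose nodes are all ISS, has a solution that does not tend to zero. In both, all nodes are scalar and those in $L$ are delay-free.
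\end{theorem}

Condition~\eqref{eq:W} is explicit in two principal cases.

\begin{theorem}[Pointwise networks]\label{thm:point}
Assume \textup{(H1)--(H3)} and $L=\emptyset$. For $r\in(0,\infty)^N$, let $\rho(r)$ be the spectral radius of $M(r)=[\gamma_{ij}(r_j)/\alpha_j(r_j)]_{i,j}$. Then~\eqref{eq:W} is equivalent to each of the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are constants $c_i>0$ with $\sum_ic_i\gamma_{ij}\le c_j\alpha_j$ on $\R_{\ge0}$ for every $j$.
\item $\rho(r)\le1$ for all $r\in(0,\infty)^N$.
\end{enumerate}
If $\rho(r)<1$ for all $r\in(0,\infty)^N$, every admissible network is GAS.
\end{theorem}

For $g\in\Kinf$, its concave envelope is
\begin{equation}
\widehat g(a)=\sup\big\{\lambda g(p)+(1-\lambda)g(p'):\ p,p'\ge0,\ \lambda\in[0,1],\ \lambda p+(1-\lambda)p'=a\big\}.
\label{eq:env}
\end{equation}
It may be infinite, and we set $\widehat g(\infty)=\infty$.

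\begin{theorem}[Exact small-gain theorem]\label{thm:loop}
Assume \textup{(H1)--(H3)} and $N=2$, and number the nodes so that $1\in P$. Put $g_1=\gamma_{21}\circ\alpha_1^{-1}$ and $g_2=\gamma_{12}\circ\alpha_2^{-1}$. Let $g_i^\sharp=\widehat g_i$ if $i\in P$, and $g_i^\sharp=g_i$ if $i\in L$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item All solutions of all admissible loops are bounded if and only if
\begin{equation}
\boxed{g_1^\sharp\circ g_2^\sharp(a)\le a\quad\text{for all }a>0.}
\label{eq:sg}
\end{equation}
\item All admissible loops are GAS if and only if~\eqref{eq:sg} holds and
\begin{equation}
g_1\circ g_2(a)<a\quad\text{for all }a>0.
\label{eq:classical}
\end{equation}
Both conditions remain necessary if only loops with ISS nodes are considered.
\end{enumerate}
\end{theorem}

The necessity statements come from the next result. It says that a pointwise dissipative node can emit a signal dominating any bounded profile whose cost is more than covered, in the long run, by the supply it receives. The bounds~\eqref{eq:bounds} impose no further restriction.

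\begin{theorem}[Realization]\label{thm:real}
Let $w,\overline w,\alpha\in\Kinf$ satisfy \textup{(H1)} and \textup{(H2)}, and let $\sigma:\R^m\to\R_{\ge0}$ be continuous with $\sigma(0)=0$. Let $r:\R\to(0,\infty)$ be bounded and $C^2$, let $e:\R\to\R_{\ge0}$ be continuous, and put $E(t)=\int_0^t(e-\alpha(r))$. Suppose that either
\begin{enumerate}[label=\textup{(\alph*)}]
\item $E(t)\to+\infty$ as $t\to\pm\infty$, or
\item $r$ and $e$ are $T$-periodic, $e>0$, and $E(T)>0$.
\end{enumerate}
Then there are a scalar system $\dot x=f(x_t,u)$, an LKF $V$, and a $C^1$ function $\xi\ge r$ on $\R$ such that, for all $\phi$, $v$ and $t$,
\begin{gather}
w(|\phi(0)|)\le V(\phi)\le\overline w(\norm\phi),\qquad
\D V(\phi,f(\phi,v))\le-\alpha(|\phi(0)|)+\sigma(v),\label{eq:single}\\
\dot\xi(t)=f(\xi_t,v)\quad\text{whenever }\sigma(v)\ge e(t).\label{eq:follow}
\end{gather}
In case \textup{(a)}, $\norm{\xi_t}\to\infty$ as $t\to\pm\infty$, and $w(\xi)-E$ is bounded above. In case \textup{(b)}, $\xi$ is $T$-periodic and the system is ISS.
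\end{theorem}

\begin{corollary}\label{cor:single}
Let $w,\overline w,\alpha$ be as in Theorem~\ref{thm:real}, and let $\sigma(v)=\gamma(|v|)$ with $\gamma\in\Kinf$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item A given continuous input $u$ produces only bounded solutions in every system satisfying~\eqref{eq:single} if and only if $\int_0^\infty\gamma(|u|)<\infty$.
\item For $w(r)=\alpha(r)=r^2$ and $\overline w(r)=(1+\varepsilon)r^2$, with any $\varepsilon>0$, some scalar system satisfying~\eqref{eq:single} is not GES for $u=0$. Hence Conjecture~3 of~\cite[Section~8.2]{survey} is false.
\end{enumerate}
\end{corollary}

Sections~\ref{sec:real}--\ref{sec:explicit} contain the proofs.

\section{Realization of a prescribed signal}\label{sec:real}
Let $\T=\R$ in case (a) and $\T=\R/T\mathbb Z$ in case (b). Functions on the circle are identified with periodic functions. In this section $\phi\in\X^1$ and $p=\phi(0)$.

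The LKF will be the minimum of two functionals. One keeps account of the supply received along $\xi$. The other enforces the upper bound in~\eqref{eq:single}, and spikes in $\xi$ keep it inactive.

\subsection{A max functional and its Driver estimate}
Choose $\widetilde w\in C^1$ such that $\widetilde w=w$ on $[0,1]$, $w<\widetilde w\le\overline w$ on $(1,\infty)$, and $\widetilde w'\ge w'/2$. By (H1) and (H2), it suffices to add to $w$ small smooth bumps that are positive exactly on $(k,k+2)$, $k=1,2,\dots$. Define
\begin{equation}
Q(\phi)=\max_{\theta\in[-\Delta,0]}\Big\{\widetilde w(|\phi(\theta)|)-\int_\theta^0\alpha(|\phi(\tau)|)\dd\tau\Big\}.
\label{eq:Q}
\end{equation}
This functional is Lipschitz on bounded sets, and $w(|p|)\le\widetilde w(|p|)\le Q(\phi)\le\overline w(\norm\phi)$.

\begin{lemma}\label{lem:Q}
If $K\ge0$ and $K|p|w'(|p|)\ge2\alpha(|p|)$, then $\D Q(\phi,-Kp)\le-\alpha(|p|)$.
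\end{lemma}
\begin{proof}
Evaluate the expression in braces at $\phi_{h,-Kp}$, for small $h$. If $\theta\le-h$, it equals the expression for $\phi$ at $\theta+h$, minus $\int_0^h\alpha((1-K\tau)|p|)\dd\tau$. If $\theta=\ell-h$ with $0\le\ell\le h$, it equals
\[
\widetilde w(|p|)-\ell K|p|\widetilde w'(|p|)-(h-\ell)\alpha(|p|)+o(h),
\]
uniformly in $\ell$. Both are at most $Q(\phi)-h\alpha(|p|)+o(h)$, uniformly in $\theta$.
\end{proof}

\subsection{Inserting spikes}
Let $\mathcal Z=C([-\Delta/2,0];\R)$. For $\theta\in[-\Delta/2,0]$, define $\phi^\theta\in\mathcal Z$ by $\phi^\theta(\tau)=\phi(\theta+\tau)$.

\begin{lemma}\label{lem:spikes}
There are $\xi,\nu\in C^1(\T)$, with $\xi\ge r$ and $\dot\xi$ locally Lipschitz, such that
\begin{equation}
w(\xi(t))<\nu(t)<Q(\xi_t),\qquad\dot\nu(t)<e(t)-\alpha(\xi(t))\qquad(t\in\T).
\label{eq:nu}
\end{equation}
The curve $\Gamma:\T\to\mathcal Z$, $\Gamma(t)=(\xi_t)^0$, is injective and $C^1$, with nowhere vanishing derivative. In case \textup{(a)}, $\norm{\Gamma(t)}\to\infty$ as $|t|\to\infty$, and $w(\xi)-E$ is bounded above.
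\end{lemma}
\begin{proof}
Put $\bar r=1+\sup r$. Let $\nu_0(t)=C+E(t)-\arctan t$ in case (a), and $\nu_0(t)=C+E(t)-tE(T)/T$ in case (b), with $C$ so large that $\nu_0>\widetilde w(\bar r)$. Then $\nu_0\in C^1(\T)$ and $\dot\nu_0<e-\alpha(r)$.

For each $t$, every $H$ slightly larger than $\widetilde w^{-1}(\nu_0(t))$ satisfies $w(H)<\nu_0(t)<\widetilde w(H)$. By continuity, there is a locally finite subdivision of $\T$ into consecutive intervals $I_k=[t_k,t_{k+1}]$, shorter than $\Delta/8$, with numbers $H_k>\bar r$ such that
\begin{equation}
w(H_k)<\nu_0(t)<\widetilde w(H_k)-\int_{t_k}^{t_{k+2}}\alpha(r)\qquad(t\in I_k\cup I_{k+1}).
\label{eq:H}
\end{equation}
On the circle the indices are cyclic. As the inequalities are strict, we may take the $H_k$ pairwise distinct. Let $m_k>0$ be the smallest slack in~\eqref{eq:H}.

Let $\tau_k$ be the midpoint of $I_k$, and let $0<\varepsilon_k<|I_k|/2$. Set
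\[
\xi(t)=r(t)+(H_k-r(t))\cos^2\vartheta,\qquad\vartheta=\frac{\pi(t-\tau_k)}{2\varepsilon_k},\qquad\text{for }|t-\tau_k|\le\varepsilon_k,
\]
and $\xi=r$ elsewhere. Then $r\le\xi\le H_k$ on $I_k$, and $\dot\xi$ is locally Lipschitz. The extra cost $\mu_k=\int_{I_k}(\alpha(\xi)-\alpha(r))$ tends to zero with $\varepsilon_k$. Fix a continuous $\beta_k\ge0$ on $I_k$ that has integral one and vanishes at the endpoints, and put
\[
\nu(t)=\nu_0(t)-\int_{t_k}^t\big(\alpha(\xi)-\alpha(r)-\mu_k\beta_k\big)\qquad(t\in I_k).
\]
Then $\nu\in C^1(\T)$. On $I_k$ we have $|\nu-\nu_0|\le\mu_k$ and $\dot\nu+\alpha(\xi)=\dot\nu_0+\alpha(r)+\mu_k\beta_k$. Choose $\varepsilon_k$ so small that the last expression is less than $e$ on $I_k$, and
\[
3\mu_k<\min\{m_{k-1},m_k\},\qquad\pi/\varepsilon_k>\max_{I_k}|\dot r|.
\]
On $I_k$ we obtain $w(\xi)\le w(H_k)<\nu$. For $t\in I_{k+1}$, taking $\theta=\tau_k-t$ in~\eqref{eq:Q} gives
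\[
Q(\xi_t)\ge\widetilde w(H_k)-\int_{t_k}^{t_{k+2}}\alpha(r)-\mu_k-\mu_{k+1}>\nu_0(t)+\mu_{k+1}\ge\nu(t).
\]
This proves~\eqref{eq:nu}.

On the $k$th spike,
\[
\dot\xi=\sin\vartheta\,\Big[\dot r\sin\vartheta-\frac\pi{\varepsilon_k}(H_k-r)\cos\vartheta\Big].
\]
Where $\xi\ge\bar r$ we have $(H_k-r)\cos\vartheta\ge1$, so the bracket is negative. Thus the $\tau_k$ are the only critical points of $\xi$ with value at least $\bar r$. Every window $(t-\Delta/2,t)$ contains some $\tau_k$. Hence $\xi$ is not constant on it, and $\dot\Gamma(t)\ne0$. If $\Gamma(t)=\Gamma(t')$, then $\tau_k+t'-t$ is a critical point with value $H_k$, so $t'=t$ in $\T$. In case (a), \eqref{eq:H} gives $H_k\to\infty$ as $|k|\to\infty$, and $w(\xi)<\nu_0\le E+C+\pi/2$.
\end{proof}

\begin{lemma}\label{lem:ext}
For each locally Lipschitz $a:\T\to\R$ there is $a^*:\mathcal Z\to\R$, Lipschitz on bounded sets, with $a^*\circ\Gamma=a$.
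\end{lemma}
\begin{proof}
On a compact subset of $\T$, the quotient $\norm{\Gamma(t)-\Gamma(t')}/\dist(t,t')$ is bounded away from zero. This follows from $\dot\Gamma\ne0$ near the diagonal, and from injectivity away from it. The preimage under $\Gamma$ of the closed ball of radius $n+1$ is compact. Hence $a\circ\Gamma^{-1}$ is Lipschitz on the part of the curve in that ball. A real Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space~\cite{McShane}; call this extension $a_n$. Take $a^*(\psi)=\sum_{n\ge0}\big(1-\big|\norm\psi-n\big|\big)_+a_n(\psi)$.
\end{proof}

\subsection{The functional}
By a partition of unity, write the positive function $\nu-w(\xi)$ as a locally finite sum $\sum_{n\ge1}b_n$ of nonnegative $C^1$ functions with compact supports $J_n$. One term suffices on the circle. Put $\eta_n=\min\{1,\frac12\min_{J_n}\xi\}$ and
\[
G_n(\psi)=\big(b_n^*(\psi)\big)_+\Big(1-\frac{\dist(\psi,\Gamma(J_n))}{\eta_n}\Big)_+.
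\]
Then $G_n\circ\Gamma=b_n$, and $G_n(\psi)=0$ unless $\psi(0)>\eta_n$. By Lemma~\ref{lem:spikes}, only finitely many $G_n$ are nonzero on any bounded set. For numbers $\delta_n\in(0,\Delta/2]$, the functional
\[
B(\phi)=\sum_n\frac1{\delta_n}\int_{-\delta_n}^0G_n(\phi^\theta)\dd\theta
\]
is therefore nonnegative and Lipschitz on bounded sets. Its Driver derivative exists as a limit, is independent of the velocity, and equals the continuous functional
\[
B'(\phi)=\sum_n\frac{G_n(\phi^0)-G_n(\phi^{-\delta_n})}{\delta_n}.
\]
Define
\begin{equation}
\boxed{S(\phi)=w(|p|)+B(\phi),\qquad V(\phi)=\min\{S(\phi),Q(\phi)\}.}
\label{eq:V}
\end{equation}
Then $V$ is Lipschitz on bounded sets and satisfies the bounds in~\eqref{eq:single}.

Along $\xi$ we have $B(\xi_t)=\sum_n\delta_n^{-1}\int_{t-\delta_n}^tb_n$. The $n$th term is supported in the compact set $J_n+[0,\Delta/2]$, and it converges to $b_n$ in $C^1$ as $\delta_n\downarrow0$. Choose $\delta_n$ so that the $C^1$ error is less than $2^{-n-1}$ times the smallest slack of~\eqref{eq:nu} on that set. Then, for all $t$,
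\begin{equation}
S(\xi_t)<Q(\xi_t),\qquad w'(\xi(t))\dot\xi(t)+B'(\xi_t)<e(t)-\alpha(\xi(t)).
\label{eq:strict}
\end{equation}

\subsection{The dynamics}
On each bounded set, $\sum_nG_n(\phi^0)/\delta_n$ is bounded and vanishes when $|p|$ is small. By (H1), there is thus a locally Lipschitz $K:\R_{\ge0}\to[1,\infty)$ such that
\[
K(\norm\phi)\,|p|\,w'(|p|)\ge2\alpha(|p|)+\sum_nG_n(\phi^0)/\delta_n\qquad\text{for all }\phi.
\]
Put $f_0(\phi)=-K(\norm\phi)p$. In this direction the Driver derivative of $S$ is at most $-\alpha(|p|)$, and so is that of $Q$, by Lemma~\ref{lem:Q}. The derivative of a minimum is at most that of a functional attaining it. Hence
\begin{equation}
\D V(\phi,f_0(\phi))\le-\alpha(|p|)\qquad\text{for all }\phi.
\label{eq:f0}
\end{equation}

Let $F(\phi)=(\dot\xi)^*(\phi^0)$, so that $F(\xi_t)=\dot\xi(t)$. In $\X^1\times\R^m$ consider
\begin{align*}
A&=\{(\xi_t,v):\ t\in\T,\ \sigma(v)\ge e(t)\},\\
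O&=\{(\phi,v):\ p>0,\ S(\phi)<Q(\phi),\ w'(p)F(\phi)+B'(\phi)<\sigma(v)-\alpha(p)\}.
\end{align*}
In case (b), add to the definition of $O$ the conditions $\norm\phi<R:=1+\max\xi$ and $\sigma(v)>\frac12\min e$. The set $O$ is open, does not contain $(0,0)$, and contains $A$ by~\eqref{eq:strict}. The set $A$ meets each closed ball in a compact set. Consequently the denominator in
\begin{equation}
\boxed{\chi=\frac{\dist(\cdot,O^c)}{\dist(\cdot,O^c)+\dist(\cdot,A)},\qquad f=(1-\chi)f_0+\chi F}
\label{eq:f}
\end{equation}
is bounded away from zero on bounded sets. (If $A=\emptyset$, take $\chi=0$.) Thus $f$ is Lipschitz on bounded sets, $f(0,0)=0$, and~\eqref{eq:follow} holds.

Outside $O$, the dissipation inequality in~\eqref{eq:single} follows from~\eqref{eq:f0}. If $(\phi,v)\in O$, then $V=S$ near $\phi$, so $\D V(\phi,y)=w'(p)y+B'(\phi)$ is affine in $y$. The inequality holds for $y=f_0(\phi)$ and for $y=F(\phi)$, and hence for $y=f(\phi,v)$.

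In case (b), choose $\delta>0$ such that $\sigma(v)\le\frac12\min e$ for $|v|\le\delta$. If $|p|>R|v|/\delta$, then $|v|\le\delta$ or $|p|>R$. In either event $f=f_0$, and $pf\le-p^2$. Therefore $|x(t)|\le\max\{|x(0)|\exp(-t),\,R\norm u_\infty/\delta\}$, and the system is ISS. Theorem~\ref{thm:real} is proved.

\begin{proof}[Proof of Corollary~\ref{cor:single}]
If $\int_0^\infty\gamma(|u|)<\infty$, integration of~\eqref{eq:single} bounds every solution. Otherwise, take $r(t)=\exp(-t)$ and $e(t)=\gamma(|u(t)|)$ for $t\ge0$, take $r=1$ and $e=0$ for $t\le-1$, and interpolate. Since $\alpha$ is locally Lipschitz, $\int_0^\infty\alpha(r)<\infty$. So case (a) applies, and $\xi$ is an unbounded solution for the input $u$. This proves (i).

For (ii), apply this construction to any such $u$. By~\eqref{eq:follow}, $\xi$ solves the input-free system on $(-\infty,-1]$, where $1\le\xi(t)^2\le|t|+C$ for some $C$. GES would give $1\le\xi(-1)\le k\norm{\xi_{-1-\tau}}\exp(-\lambda\tau)$ for all $\tau\ge0$, but the right-hand side tends to zero.
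\end{proof}

Assumption (H2) cannot be omitted from Theorem~\ref{thm:real}. Suppose that $w=\overline w$, that $u$ is continuous and bounded, and that $R>\norm{x_0}$ satisfies $\alpha(R)>\sup\sigma(u)$. If $t_0=\inf\{t:|x(t)|>R\}$ were finite, $V(x_t)$ would equal $w(R)$ at $t_0$ and decrease just afterwards. This contradicts $w(|x(t)|)\le V(x_t)$, so the solution is bounded.

\section{Global estimates under the weight condition}\label{sec:bounded}
Along a solution of an admissible network, put $\nu_i(t)=V_i(x_{i,t})$. Let $r_i=|x_i|$ for $i\in P$, and $r_i=w_i^{-1}(\nu_i)\ge|x_i|$ for $i\in L$. The input of each node is continuous, so the upper right Dini derivative of $\nu_i$ equals the Driver derivative at every time~\cite[Theorem~4]{survey}. Hence
\begin{equation}
\D\nu_i(t)\le s_i(r(t)),\qquad\nu_i(t)-\nu_i(\tau)\le\int_\tau^ts_i(r)\qquad(\tau\le t,\ 1\le i\le N).
\label{eq:along}
\end{equation}
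In particular, $r$ is a continuous test signal.

Call $q\in\R^N_{\ge0}$ \emph{sustained} if $s_i(q)\ge0$ for all $i\in L$. Every $q$ with $q_L=0$ is sustained. We build test signals by three operations.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Concatenation.} A test signal $r$ on $[0,T]$ can be followed by a test signal $r'$ if $r'_L(0)\le r_L(T)$. The yields add.
\item \emph{Holding.} A sustained point is a constant test signal of any duration.
\item \emph{Raising.} Let $q$ be sustained, and let $q'$ be obtained by increasing one coordinate $i\in L$, with $s_i(q')>0$. Increasing $w_i(r_i)$ at the rate $s_i(q')$ gives a test signal from $q$ to $q'$. Indeed, $s_i\ge s_i(q')$ along the way, and the other supply rates do not decrease. The point $q'$ is sustained.
\end{enumerate}

\begin{lemma}\label{lem:comp}
Let $r$ be a test signal, and let $\xi:[0,T]\to(0,\infty)^N$ be $C^1$, with $\xi_P\ge r_P$ and $\xi_L(0)\ge r_L(0)$. Suppose that, for $i\in L$, $\frac{\mathrm d}{\mathrm dt}w_i(\xi_i)\ge s_i(\xi)$ whenever $\xi_i<r_i$. Then $\xi\ge r$.
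\end{lemma}
\begin{proof}
Let $z_i=w_i(r_i)-w_i(\xi_i)$ and $m=\max_{i\in L}(z_i)_+$. The maps $\gamma_{ij}\circ w_j^{-1}$ are nondecreasing and Lipschitz on compact subsets of $(0,\infty)$. Hence there is $C$ such that $s_i(r)-s_i(\xi)\le Cm$ wherever $z_i>0$. Suppose $z_i(t)>0$, and let $\tau=\sup\{t'\le t:z_i(t')\le0\}$. Applying~\eqref{eq:test} from times $t'\uparrow\tau$ at which $z_i(t')\le0$ gives $z_i(t)\le C\int_\tau^tm$. Thus $m(t)\le C\int_0^tm$, and $m=0$ by Gronwall's inequality.
\end{proof}

\begin{lemma}\label{lem:box}
Assume~\eqref{eq:W}. There are $\underline\kappa,\overline\kappa\in\Kinf$ and, for each $a>0$, a point $q(a)$ such that $q_i(a)=a$ for $i\in P$, and
\[
s_i(q(a))=0,\qquad\underline\kappa(a)\le q_i(a)\le\overline\kappa(a)\qquad\text{for }i\in L.
\]
Moreover, $q(a)$ is a limit of endpoints of test signals starting at rest.
\end{lemma}
\begin{proof}
Start with $q_i=a$ on $P$ and $q_L=0$. Visit the nodes of $L$ cyclically, each time raising the visited node so as to halve its supply rate. The resulting points increase to a limit $q(a)\in[0,\infty]^N$. A visit to $i$ replaces $\alpha_i(q_i)$ by $\frac12\big(\alpha_i(q_i)+\sum_j\gamma_{ij}(q_j)\big)$. Therefore
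\begin{equation}
\sum_j\gamma_{ij}(q_j(a))=\alpha_i(q_i(a))\qquad\text{if }i\in L\text{ and }q_i(a)<\infty.
\label{eq:limit}
\end{equation}
Each point $q$ of the sequence can be held indefinitely, so~\eqref{eq:W} forces $\sum_{i\in P}c_is_i(q)\le0$. In the limit,
\[
\sum_{i\in P}c_i\sum_j\gamma_{ij}(q_j(a))\le\sum_{i\in P}c_i\alpha_i(a).
\]
This bounds $q_j(a)$ by a $\Kinf$ function of $a$ whenever $j$ has an edge into $P$. By~\eqref{eq:limit}, such a bound passes from a node of $L$ to its predecessors, and thus to every node. Likewise, \eqref{eq:limit} propagates $\Kinf$ lower bounds along paths leaving $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}, \textup{(iii)}$\Rightarrow$\textup{(ii)}]
For $z\in\R_{\ge0}^L$, let
\[
U(z)=\inf\{-c\cdot Y(r):\ r\text{ is a test signal starting at rest and ending with }r_L\ge z\},
\]
with $U=0$ if $L=\emptyset$. The function $U$ is nondecreasing. It is nonnegative by~\eqref{eq:W}, and finite by Lemma~\ref{lem:box}. Also $U(z)\to0$ as $z\to0$. To see this, keep $r_i=1$ on $P$ and raise the nodes of $L$ slightly, in order of their distance from $P$. This reaches a positive $r_L$ in an arbitrarily short time $T$, with $-c\cdot Y\le T\sum_{i\in P}c_i\alpha_i(1)$.

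By concatenation and~\eqref{eq:along}, the quantity
\[
\sum_{i\in P}c_i\nu_i(t)+U(r_L(t))
\]
is nonincreasing along every solution. In view of~\eqref{eq:bounds}, there is $\omega_0\in\Kinf$, depending only on the data, such that $a=\omega_0(\norm{x_0})$ satisfies $r_i(t)\le a$ for $i\in P$, and $r_i(0)\le\underline\kappa(a)$ for $i\in L$. For $x_0\ne0$, Lemma~\ref{lem:comp} with $\xi\equiv q(a)$ gives $r(t)\le q(a)$ on the interval of existence. The solution is therefore global, and (ii) follows.
\end{proof}

\section{Divergence when the weight condition fails}
Clearly (ii) implies (i) in Theorem~\ref{thm:net}. It remains to construct the two networks when~\eqref{eq:W} fails.

\begin{lemma}\label{lem:sep}
If~\eqref{eq:W} fails, some test signal starting at rest has $Y_i(r)>0$ for every $i\in P$.
\end{lemma}
\begin{proof}
Suppose not, and let $\mathcal Y$ be the set of yields of test signals starting at rest. It is closed under addition. Its convex hull misses $(0,\infty)^P$. Indeed, a convex combination lying in this open set can be taken with rational coefficients, and then a positive multiple of it belongs to $\mathcal Y$. Separation gives $c\ge0$, $c\ne0$, with $c\cdot y\le0$ on $\mathcal Y$.

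Suppose that some weight vanishes. Take a shortest path from $\{j\in P:c_j=0\}$ to $\{i\in P:c_i>0\}$. Its interior nodes lie in $L$. Put its first node at level one and all other nodes at zero, and raise the interior nodes in order. At the resulting sustained point $q$, every node with positive weight has $q_i=0$, and the last node of the path has $s_i(q)>0$. Holding $q$ long enough makes $c\cdot Y$ positive, which is impossible. So all weights are positive and~\eqref{eq:W} holds, a contradiction.
\end{proof}

\begin{lemma}\label{lem:ode}
Let $\varepsilon\in(0,\infty)^N$ and $R>\max_j\varepsilon_j$. For each $i$ there is a scalar, delay-free, ISS node $\dot x_i=h_i(x)$, $x\in\R^N$, satisfying~\eqref{eq:bounds} and~\eqref{eq:diss} with $V_i(\phi)=w_i(|\phi(0)|)$, such that
\[
w_i'(x_i)h_i(x)=s_i(x)\ \text{ if }x\ge\varepsilon\text{ and }x_i\le R,\qquad h_i(x)<0\ \text{ if }x_i\ge2R.
\]
\end{lemma}
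\begin{proof}
Let $\chi:\R^N\to[0,1]$ be smooth, equal to one on $\{x\ge\varepsilon,\ x_i\le R\}$, and supported in $\{x\ge\varepsilon/2,\ x_i\le2R\}$. By (H1), there is a locally Lipschitz $K\ge1$ with $K(r)rw_i'(r)\ge\alpha_i(r)$. Take
\[
h_i(x)=\chi(x)\,s_i(x)/w_i'(x_i)-(1-\chi(x))K(|x_i|)x_i.
\]
This map is locally Lipschitz and has the stated values. It satisfies~\eqref{eq:diss}, so $w_i(|x_i|)$ is an ISS Lyapunov function for it.
\end{proof}

Repeat the signal of Lemma~\ref{lem:sep} periodically, and call the result $r^\circ$ and its period $T$. By concatenation, $r^\circ$ is a test signal on every interval $[0,T']$. A piecewise continuous function can be approximated in $L^1$, from above and from below, by uniformly bounded smooth functions. We can therefore make the following choices in turn.
\begin{enumerate}[label=(\arabic*)]
\item Smooth $T$-periodic functions $\widehat r_i>r_i^\circ$, $i\in P$, with $\int_0^T\alpha_i(\widehat r_i)<\int_0^T\sum_j\gamma_{ij}(r_j^\circ)$.
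\item A vector $\varepsilon\in(0,\infty)^N$ with $\varepsilon_i\le\min\widehat r_i$ on $P$ and $s_i(\varepsilon)>0$ on $L$. Its entries are chosen in order of their distance from $P$.
\item Continuous $T$-periodic functions $e_i$, $i\in P$, with
\begin{equation}
0<e_i\le\sum_j\gamma_{ij}(\max\{r_j^\circ,\varepsilon_j\}),\qquad\int_0^T\big(e_i-\alpha_i(\widehat r_i)\big)>0.
\label{eq:e}
\end{equation}
\end{enumerate}

For $i\in P$, apply Theorem~\ref{thm:real} to $\widehat r_i$, $e_i$ and $\sigma_i(v)=\sum_{j\ne i}\gamma_{ij}(|v_j|)$. For the first network use case (a), after modifying $e_i$ on $(-\infty,0)$ so that it vanishes on $(-\infty,-1]$. For the second network use case (b). Either way we obtain nodes $f_i$ and signals $\xi_i\ge\widehat r_i$. For $i\in L$, use the nodes of Lemma~\ref{lem:ode}, with $R$ larger than all entries of $\varepsilon$ and all values of $r^\circ$. The resulting network is admissible.

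Let $\xi_L$ solve $\dot\xi_i=h_i(\xi)$, $\xi_i(0)=R$, $i\in L$, with $\xi_P$ as a given input. No component exceeds $2R$. No component reaches $\varepsilon_i$, because at the first such time we would have $w_i'(\xi_i)\dot\xi_i=s_i(\xi)\ge s_i(\varepsilon)>0$. So $\xi_L$ is global. Whenever $\xi_i<r_i^\circ$, we have $\xi_i<R$ and hence $\frac{\mathrm d}{\mathrm dt}w_i(\xi_i)=s_i(\xi)$. Lemma~\ref{lem:comp} gives $\xi\ge r^\circ$ on $[0,\infty)$.

By~\eqref{eq:e}, each node $i\in P$ receives $\sum_j\gamma_{ij}(\xi_j(t))\ge e_i(t)$ for $t\ge0$. By~\eqref{eq:follow}, $\xi$ is a solution of the whole network. In the first network it is unbounded. In the second, every node is ISS and $\xi\ge\varepsilon$. This completes the proof of Theorem~\ref{thm:net}.

\section{Proofs of the explicit criteria}\label{sec:explicit}
We use the invariance principle~\cite[Chapters~4 and~5]{HVL}. A bounded solution has a nonempty compact limit set $\Omega$, and through each point of $\Omega$ passes a solution defined on $\R$ that stays in $\Omega$. A continuous functional that is nonincreasing along solutions is constant on $\Omega$. Under the bound of Theorem~\ref{thm:net}(ii), convergence of all solutions to zero implies GAS. Indeed, the states at time $\Delta$ of solutions starting in a ball lie in a compact set, and attraction to a stable equilibrium is uniform on compact sets.

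\subsection{Pointwise networks}
\begin{proof}[Proof of Theorem~\ref{thm:point}]
Put $d_j=c_j\alpha_j-\sum_ic_i\gamma_{ij}$, so that $\sum_ic_is_i(r)=-\sum_jd_j(r_j)$. Test signals are now unconstrained. Hence~\eqref{eq:W} says that $d_j\ge0$ for all $j$, which is (i). In turn, (i) gives $c^\top M(r)\le c^\top$, and thus (ii).

We next show that (ii) implies~\eqref{eq:W}; see~\cite{BN} for related facts on matrix families with independently chosen columns. If~\eqref{eq:W} fails, take the signal $r$ of Lemma~\ref{lem:sep} and add a small positive constant to it, keeping the yields positive. Put $a_j=\int_0^T\alpha_j(r_j)$ and $\overline M_{ij}=a_j^{-1}\int_0^T\gamma_{ij}(r_j)$. Then $\overline Ma>a$, so $\overline M$ has a real eigenvalue $\lambda>1$. By multilinearity in the columns,
\[
0=\det(\lambda I-\overline M)=\int_{[0,T]^N}\det\big(\lambda I-M(r_1(t_1),\dots,r_N(t_N))\big)\prod_j\frac{\alpha_j(r_j(t_j))}{a_j}\dd t_j.
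\]
Under (ii) the integrand would be positive. Hence (ii) fails.

Assume (i). The functional $W=\sum_ic_iV_i$ is nonincreasing by~\eqref{eq:along}. On a solution in a limit set it is constant, so all the inequalities used are equalities:
\begin{equation}
\dot\nu_j=s_j(r),\qquad d_j(r_j)=0\qquad\text{on }\R,\ \text{for all }j.
\label{eq:equal}
\end{equation}
If $r_j\equiv0$, then $\nu_j\equiv0$ and $s_j(r)\equiv0$, so every predecessor of $j$ vanishes too. By strong connectivity,
\begin{equation}
r_j\equiv0\text{ for one }j\quad\Longrightarrow\quad r\equiv0.
\label{eq:spread}
\end{equation}
Suppose that $\rho<1$ everywhere. If every $d_j$ had a zero $q_j>0$, we would get $c^\top M(q)=c^\top$, which is impossible. So some $d_j$ has no positive zero, and~\eqref{eq:equal} and~\eqref{eq:spread} give $\Omega=\{0\}$.
\end{proof}

\subsection{Loops}
\begin{proof}[Proof of Theorem~\ref{thm:loop}]
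With $a_i=\alpha_i(r_i)$, the supply rates are $s_1=g_2(a_2)-a_1$ and $s_2=g_1(a_1)-a_2$.

\smallskip\noindent\emph{Part (i), when $2\in P$.}
Let $k_i=\sup_{a>0}g_i(a)/a$. Since $\rho(r)^2=g_1(a_1)g_2(a_2)/(a_1a_2)$, Theorems~\ref{thm:net} and~\ref{thm:point} show that boundedness is equivalent to $k_1k_2\le1$. This implies~\eqref{eq:sg}, because $\widehat g_i(a)\le k_ia$. Conversely, $\widehat g_i(a)\ge a\,g_i(a_i)/a_i$ for $a\le a_i$. So~\eqref{eq:sg} for small $a$ gives $\rho(r)\le1$.

\smallskip\noindent\emph{Part (i), when $2\in L$.}
Assume~\eqref{eq:sg}. Then $\widehat g_1$ is finite, concave and unbounded. Its right derivative $\widehat g_1'$ is therefore positive and nonincreasing on $(0,\infty)$. Define
\begin{equation}
W=V_1+\Lambda(V_2),\qquad\Lambda(z)=\int_0^z\frac{\mathrm d\zeta}{\widehat g_1'\big(\gamma_{12}(w_2^{-1}(\zeta))\big)}.
\label{eq:Lambda}
\end{equation}
The function $\Lambda$ is convex and of class $\Kinf$. Let $\lambda$ be either one-sided derivative of $\Lambda$ at $w_2(r_2)>0$. Then $1/\lambda$ is a one-sided derivative of $\widehat g_1$ at $g_2(a_2)$. Concavity and~\eqref{eq:sg} give
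\[
g_1(a_1)\le\widehat g_1(g_2(a_2))+\frac{a_1-g_2(a_2)}\lambda\le a_2-\frac{s_1}\lambda,
\]
that is, $s_1+\lambda s_2\le0$. Letting $r_2\downarrow0$ gives the same inequality at $r_2=0$ for the right derivative, and there $s_2\ge0$. Use the right derivative where $s_2\ge0$ and the left one where $s_2<0$. Then~\eqref{eq:along} shows that $W$ has a nonpositive Dini derivative along solutions, which are therefore bounded.

Conversely, suppose that $\widehat g_1(g_2(a))>a$ for some $a>0$. By~\eqref{eq:env} and continuity of $g_1$, there is a $1$-periodic step function $p\ge0$ whose mean is less than $g_2(a)$, and for which $g_1(p)$ has mean $m>a$. For small $\delta>0$, define a $\delta$-periodic signal by
\[
\alpha_1(r_1(t))=p(t/\delta),\qquad w_2(r_2(t))=w_2(\alpha_2^{-1}(a))+\int_0^t\big(g_1(p(\tau/\delta))-m\big)\dd\tau.
\]
As $\delta\downarrow0$, $\alpha_2(r_2)\to a$ uniformly. For small $\delta$ we thus have $\alpha_2(r_2)\le m$, so $r$ is a test signal, and $s_1(r)$ has positive mean. The level $r_2(0)$ can be reached from rest by raising node~2 while $r_1$ is large. Following $r$ afterwards for enough periods gives a positive yield. So~\eqref{eq:W} fails, and Theorem~\ref{thm:net} provides an unbounded solution.

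\smallskip\noindent\emph{Part (ii), sufficiency.}
Let $W=c_1V_1+c_2V_2$ if $2\in P$, and let $W$ be given by~\eqref{eq:Lambda} if $2\in L$. In a limit set $\Omega$, choose a solution with $\nu_2(0)=\max_\Omega V_2$. As $W$ is constant on $\Omega$, we have $\nu_1(0)=\min_\Omega V_1$. By~\eqref{eq:along}, for all $h>0$,
\[
0\le\nu_2(0)-\nu_2(-h)\le\int_{-h}^0s_2(r),\qquad0\le\nu_1(h)-\nu_1(0)\le\int_0^hs_1(r).
\]
Both supply rates are thus nonnegative at time zero, where $a_2\le g_1(a_1)\le g_1(g_2(a_2))$. By~\eqref{eq:classical}, $r(0)=0$.

If $2\in L$, this gives $\nu_2\equiv0$. Then $\nu_1$ is constant, and~\eqref{eq:along} forces $r_1\equiv0$. Now let $2\in P$, and suppose that neither $r_1$ nor $r_2$ vanishes identically. By continuity and~\eqref{eq:equal}, both $d_1$ and $d_2$ vanish near zero. Then $g_1(a)=c_1a/c_2$ and $g_2(a)=c_2a/c_1$ for small $a$, contrary to~\eqref{eq:classical}. By~\eqref{eq:spread}, $r\equiv0$ again. In both cases $W=0$ on $\Omega$, so the original solution tends to zero.

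\smallskip\noindent\emph{Part (ii), necessity.}
If~\eqref{eq:sg} fails, so does~\eqref{eq:W}, and Theorem~\ref{thm:net} gives a loop of ISS nodes that is not GAS. If~\eqref{eq:sg} holds and~\eqref{eq:classical} fails, then $g_1(g_2(a))=a$ for some $a>0$. Both supply rates vanish at $q=(\alpha_1^{-1}(g_2(a)),\alpha_2^{-1}(a))$. The ISS nodes of Lemma~\ref{lem:ode}, with $\varepsilon=q$, form a loop that has $q$ as a nonzero equilibrium.
\end{proof}

\section{An example with arbitrarily small gains}
Let $w_i(r)=r^2$, $\overline w_i(r)=2r^2$, and
\[
s_1(r)=-r_1^2+\varepsilon r_2^2,\qquad s_2(r)=-r_2^4+\varepsilon r_1^4.
\]
Then $g_1(a)=\varepsilon a^2$, $g_2(a)=\varepsilon\sqrt a$, and $g_1\circ g_2(a)=\varepsilon^3a$. For delay-free systems and Lyapunov functions with these data, $\max\{V_1,V_2\}$ proves GAS whenever $\varepsilon<1/4$.

If node~1 is a delay system with pointwise dissipation, then $\widehat g_1=\infty$ on $(0,\infty)$. So for every $\varepsilon>0$ and every $\Delta>0$, some admissible loop has an unbounded solution.

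If instead node~2 is pointwise and node~1 is LKF-wise, nothing is lost, because $g_2$ is concave. Theorem~\ref{thm:loop}, with the labels exchanged, shows that all admissible loops are GAS exactly when $\varepsilon<1$. No constant weights make $c_1s_1+c_2s_2$ nonpositive here, but
\[
\D(V_2+V_1^2)\le-(|x_2|^2-\varepsilon V_1)^2-(2-\varepsilon-\varepsilon^2)V_1^2.
\]
This conclusion needs no growth restriction on node~2, which need not be ISS.

\section{Conclusions}
Under (H1)--(H3), we have characterized the dissipation data that guarantee boundedness of a network, and those that guarantee GAS of a loop of two systems. Functionals with pointwise dissipation certify boundedness only when they can be combined with constant weights. In a loop, this amounts to replacing their gains by concave envelopes.

Necessity is proved in the class of~\cite{survey}, where vector fields and functionals are Lipschitz on bounded sets. Our examples use distributed delays and nonsmooth functionals, so weaker conditions may suffice in narrower classes. For $N\ge3$, our sufficient condition for GAS covers only $L=\emptyset$, and it leaves out the critical case in which $\rho\le1$ and the value one is attained.

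\end{document}
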